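# A conditional superpolynomial lower bound for globally metrically regular horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A globally metrically regular horizontal linear complementarity problem, HLCP, is solvable for every right-hand side, and Ralph showed that a homotopy method solves it in finitely many steps. We prove that, under a complexity hypothesis, no method solves it in polynomial time. The main theorem is an unconditional reduction. It turns a Unique End of Potential Line instance of size $\sigma$, with $h$-bit potentials, into an explicit, globally metrically regular HLCP of size $2^{O(\sqrt h)}\sigma^{O(1)}$, every solution of which solves the instance. Assume the randomized exponential time hypothesis, and the existence of subexponentially secure indistinguishability obfuscation and one-way permutations. It follows that globally metrically regular HLCPs of encoding length $\Lambda$ cannot be solved in time $\Lambda^{o(\log\Lambda)}$. Under the same assumptions, those with at most $k$ more complementary pairs than equations need time $\Lambda^{\Omega(\log k)}$, for each large fixed $k$. The square case, which is the P-matrix linear complementarity problem, is not covered.

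**Key words:** horizontal linear complementarity problem, global metric regularity, P-matrix, Mordukhovich criterion, piecewise linear network, unique end of potential line, conditional lower bound.

## 1 Introduction

We study the computational complexity of the HLCP

$$
0=L(x,y)=Mx+Ny+q,\qquad 0\le x\perp y\ge 0, \tag{1}
$$

where $M,N\in\mathbb Q^{m\times n}$ and $q\in\mathbb Q^m$ are given explicitly. We write $\Lambda$ for the binary encoding length of the data and call $n-m$ the *surplus*.

Let $\mathcal P$ be the set of complementary nonnegative pairs $z=(x,y)$, and let $\mathcal F(p)=\{z\in\mathcal P: L(z)=p\}$. The HLCP is *globally metrically regular*, or *regular* for short, if there is $\gamma<\infty$ with

$$
\operatorname{dist}(z\mid\mathcal F(p))\le\gamma\,\|L(z)-p\|\qquad\text{for all } z\in\mathcal P,\ p\in\mathbb R^m. \tag{2}
$$

This is a strong assumption. It guarantees a solution for every $q$, and it makes every local minimizer of $\|L\|$ on $\mathcal P$ a solution. Ralph [17] used it to design a homotopy method that, from almost every starting point, reaches a solution after finitely many steps while preserving the modulus $\gamma$. His work raises the question of whether regularity also makes (1) tractable.

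For $n=m$, a regular HLCP is, up to an invertible row transformation, a linear complementarity problem with a P-matrix, P-LCP; see [5]. Whether the P-LCP can be solved in polynomial time is a long-standing open problem. Particular pivoting methods take exponential time [15]. Interior point methods are polynomial in the input length and a parameter, the handicap, which may be exponentially large [6, 12]. There has been little evidence against efficient algorithms in general. NP-hardness would imply NP = coNP [13], and the known reductions from stochastic games have lost their force with the recent polynomial algorithm for max-norm contractions described in [7]. We know of no earlier superpolynomial lower bound for regular HLCPs that applies to all algorithms under general complexity or cryptographic assumptions.

The purpose of this paper is to prove such a bound. We reduce from the problem of finding the end of a path of length $2^h$ whose vertices can be verified. This includes Unique End of Potential Line, the defining problem of the class UEOPL [9]. Given an instance of size $\sigma$ and any $1\le d\le h$, we construct a regular HLCP of size $2^{O(d+h/d)}\sigma^{O(1)}$ and surplus less than $18^d$, each solution of which solves the instance.

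A polynomial algorithm for regular HLCPs would therefore solve all such path problems in time $2^{O(\sqrt h)}\sigma^{O(1)}$. If path problems of size $h^{O(1)}$ need time $2^{\Omega(h)}$, then regular HLCPs need time $\Lambda^{\Omega(\log\Lambda)}$, and those of surplus at most $k$ need time $\Lambda^{\Omega(\log k)}$ for large fixed $k$. We derive this hypothesis from the assumptions listed in the abstract.

The closest earlier work is that of Batziou, Fearnley, Hollender and Savani [1]. They obtain a conditional superpolynomial lower bound for Tarski fixed points through a parameterized reduction from UEOPL. We take from them the idea that a parameterized reduction is enough. Storing checkpoints of a path in a point to be searched for goes back to [9].

The difficulty particular to (1) is that the input is only a matrix, and (2) allows every equation to be perturbed, including those that encode the gates of a circuit. In [10] the corresponding difficulty for the P-LCP is overcome for a specific staircase function, by a gadget that stays monotone under all perturbations. Our contribution is a gadget that preserves regularity when applied to an arbitrary circuit. It uses only six copies of the circuit, and it can be nested.

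The paper is organized as follows. Section 2 gives a multiplier test for regularity and translates it to networks of max and min operations. Section 3 presents the gadget, and Section 4 uses it to prove the reduction. Section 5 derives the lower bounds. First we illustrate the difficulty and the remedy.

**Example 1.1** Write $t^+=\max(t,0)$. The function $f(t)=t+2t^+-2t^+$ is the identity. Encode its two occurrences of $t^+$ by separate complementary pairs, with $x_1-y_1=t$ and $x_2-y_2=t$. Perturbing the first equation turns $f$ into $t+2(t-1)^+-2t^+$, which has a strict local maximum at $0$. So the resulting HLCP for $f(t)=0$ is not regular, although $f$ is increasing.

Now for any nondecreasing $f$ we have
$$f(\max(u_1,u_2))=\max(f(u_1),f(u_2)).$$
Suppose the two copies of $f$ on the right are corrupted in any way whatever. One of them attains the maximum. Increasing the argument of the *other* copy cannot decrease the right side. Thus the right side retains a usable trace of monotonicity under all perturbations, at the price of one surplus variable.

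## 2 A multiplier test for regularity

### 2.1 Multipliers

Let $\Omega$ be the closed cone of vectors $(\alpha,\beta)\in\mathbb R^n\times\mathbb R^n$ such that, for each $i$,

$$
\alpha_i\beta_i=0\qquad\text{or}\qquad \alpha_i\ge0,\ \beta_i\ge0. \tag{3}
$$

Write $A=[M\ N]$. We call $\lambda\in\mathbb R^m$ a *multiplier* of (1) if $A^T\lambda\in\Omega$. The next result is the sufficiency part of Mordukhovich's criterion [14], in the form used for complementarity constraints in [16]. We include its short proof.

**Lemma 2.1** *If $0$ is the only multiplier of (1), then (1) is regular.*

**Proof.** Let $c$ be the minimum, over Euclidean unit vectors $\lambda$, of the $\ell_\infty$-distance from $A^T\lambda$ to $\Omega$. By compactness $c>0$. Given $z^0\in\mathcal P$ and $p$, let $z=(x,y)$ minimize
$$\|L(z)-p\|+\tfrac c2\|z-z^0\|$$
over $\mathcal P$. Then $\|z-z^0\|\le(2/c)\|L(z^0)-p\|$, so it suffices to show that $L(z)=p$.

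Suppose not. Let $\lambda$ be the unit vector in the direction of $L(z)-p$, and put $(\alpha,\beta)=A^T\lambda$. Varying one coordinate of $z$ within $\mathcal P$ gives $|\alpha_i|\le c/2$ if $x_i>0$, and $|\beta_i|\le c/2$ if $y_i>0$. It gives $\alpha_i,\beta_i\ge-c/2$ if $x_i=y_i=0$. Hence $A^T\lambda$ is within $\ell_\infty$-distance $c/2$ of $\Omega$, a contradiction. $\square$

### 2.2 Networks

A *network* is a finite sequence of real-valued nodes. Each node is an input, a rational linear combination of earlier nodes, or the maximum or minimum of two earlier nodes. The empty combination $0$ is allowed but other constants are not. Thus every node is a positively homogeneous function of the inputs. We abbreviate $\operatorname{clip}(f,a,b)=\min(\max(f,a),b)$.

A *network system* is a network in which each input is declared free or nonnegative, together with equations that prescribe rational values for some of the nodes.

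A *back-propagation* chooses a number $\lambda_i$ for each equation and gives it to the node of that equation. The nodes are then processed in reverse order. The *weight* $\bar f$ of a node $f$ is the sum of all amounts it receives, and it is passed on as follows.

- A node $f=\sum_j c_jg_j$ passes $c_j\bar f$ to $g_j$.
- A node $f=\max(g_1,g_2)$ or $f=\min(g_1,g_2)$ passes $\theta\bar f$ to $g_1$ and $(1-\theta)\bar f$ to $g_2$, for some $\theta\in[0,1]$.

The numbers $\theta$ are arbitrary except for one restriction:

$$
\theta\in\{0,1\}\ \text{ at a max node with }\bar f<0,\text{ and at a min node with }\bar f>0. \tag{4}
$$

A back-propagation is *stationary* if every free input has weight zero and every nonnegative input has nonnegative weight. Multipliers are interpreted in a similar way for quadratic programs in [8]. Here it is restriction (4) that will matter.

**Lemma 2.2** *A network system can be rewritten in polynomial time as an HLCP whose surplus is the number of inputs minus the number of equations of the system. Each solution of the HLCP gives a solution of the system. If every stationary back-propagation has $\lambda=0$, then the HLCP is regular.*

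**Proof.** Give each node $f$ a complementary pair $(x_f,y_f)$. Represent $f$ by $x_f+y_f$ if it is a nonnegative input, and by $x_f-y_f$ otherwise. Keep the equations of the system. For each linear node add the equation $\sum_jc_jg_j-f=0$. For each max or min node add a further complementary pair $(x,y)$, the equation
$$g_1-g_2-x+y=0, \tag{5}$$
and the equation $g_2+x-f=0$ for a maximum or $g_1-x-f=0$ for a minimum. Since (5) forces $x=(g_1-g_2)^+$, the first two claims hold.

Consider a multiplier of this HLCP. Denote its components by $\lambda_i$ for the equations of the system, by $\bar f$ for the equation defining $f$, and by $\pi$ for (5).

For a pair representing $f=x_f-y_f$ we have $\alpha=-\beta$, so (3) forces $\alpha=0$. This says that the total received by $f$ is $\bar f$, or is zero if $f$ is a free input. For a nonnegative input, $\alpha=\beta$ is the total received, and (3) makes it nonnegative.

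A max node passes $\pi$ to $g_1$ and $\bar f-\pi$ to $g_2$, and its extra pair has $(\alpha,\beta)=(\bar f-\pi,\pi)$. By (3), either $\pi\in\{0,\bar f\}$ or $0\le\pi\le\bar f$. A min node passes $\bar f+\pi$ to $g_1$ and $-\pi$ to $g_2$, and its extra pair has $(\alpha,\beta)=(-\bar f-\pi,\pi)$. So either $\pi\in\{0,-\bar f\}$ or $0\le\pi\le-\bar f$.

Thus the multiplier is a stationary back-propagation. If $\lambda=0$, then all the numbers $\bar f$ and $\pi$ vanish by reverse induction, and Lemma 2.1 applies. $\square$

## 3 Regular systems for nested root finding

### 3.1 Tame modules

A *module* is a network with the following additional data.

- Its inputs are divided into *parameters* and nonnegative *internal variables*. One parameter, $s$, is the *scale*. It stands in for the constant $1$.
- Some nodes are *outputs*.
- Some nodes are required to vanish. These requirements are the *equations* of the module.
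- Some nodes are *meters*. They will measure the size of the internal variables.

A module is *plain* if it has no internal variables, equations or meters.

To back-propagate through a module, we give numbers $\lambda$ to its equations, a vector $\eta$ of amounts to its outputs, and one common amount $\tau$ to every meter. We then apply the rules of §2.2, including (4). Let $\omega$ be the vector of amounts that reach the parameters.

**Definition 3.1** *Let $K\ge1$. A module is $K$-tame if every back-propagation in which all internal variables have nonnegative weight satisfies*
$$\|\lambda\|_1+\|\omega\|_1\le K\,(\|\eta\|_1+|\tau|). \tag{6}$$

Modules $\mathcal M_1,\dots,\mathcal M_l$ can be *wired together*. They share the scale, and every other parameter of $\mathcal M_i$ is either a parameter of the whole or an output of an earlier module. The internal variables, equations and meters of the whole are those of the parts. Its outputs are some of their outputs.

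**Lemma 3.2**

1. *A plain module is $K$-tame, where $K$ is the product over its linear nodes of $\max(1,\sum_j|c_j|)$.*
2. *If each $\mathcal M_i$ is $K_i$-tame, then any module obtained by wiring them together is $\prod_i(1+K_i)$-tame.*

**Proof.** 1. Consider the sum of the absolute amounts held by nodes that have not yet been processed. Processing a max or min node does not increase this sum. Processing a linear node multiplies it by at most $\max(1,\sum_j|c_j|)$.

2. Put $E=\|\eta\|_1+|\tau|$, and let $b_i$ be the left side of (6) for $\mathcal M_i$. The outputs of $\mathcal M_i$ receive amounts only from $\eta$ and from later modules, so $b_i\le K_i(E+\sum_{j>i}b_j)$. By reverse induction, $E+\sum_ib_i\le E\prod_i(1+K_i)$. $\square$

### 3.2 The root module

Fix a rational number $\delta\in(0,1]$, which will be the same throughout a construction. Let $R\ge1$ be an integer. Let $\mathcal Q$ be a module with parameters $(s,\xi,t)$, where $\xi$ is a vector and $t$ a scalar, and with one output. We define a module $\operatorname{Root}_R(\mathcal Q)$, with parameters $(s,\xi)$, that locates a sign change of this output as $t$ runs over $[0,Rs]$.

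**Root Module**

1. **Variables.** Introduce internal variables $u_1,u_2,v_1,v_2,v_3\ge0$.
2. **Copies.** For $a\in\{1,2\}$ and $b\in\{1,2,3\}$, let $t_{ab}=\operatorname{clip}(u_a-v_b,0,Rs)$. Take a separate copy of $\mathcal Q$ with parameters $(s,\xi,t_{ab})$, and call its output $\varphi_{ab}$. Each copy keeps its own internal variables, equations and meters.
3. **Meters.** Add the two meters
$$U=\max_a u_a+\delta\sum_a u_a,\qquad V=\max_b v_b+\delta\sum_b v_b .$$
4. **Equation.** With $C=7R+3$ and $\Phi=\max_a\min_b\varphi_{ab}$, add the equation
$$U-V+\sum_{a,b}t_{ab}+C\,\Phi=0. \tag{7}$$
5. **Output.** The output is $t=\max_a\min_b t_{ab}$.

A maximum or minimum of three terms is formed from two nodes. We think of $a$ as a row index and $b$ as a column index.

The next proposition is the central step of the paper. It assumes nothing about the function computed by $\mathcal Q$, and its bound does not involve $\delta$.

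**Proposition 3.3** *If $\mathcal Q$ is $K$-tame, then $\operatorname{Root}_R(\mathcal Q)$ is $40R^2K^2$-tame.*

**Proof.** Take a back-propagation in which all internal variables have nonnegative weight. Let $\lambda$ be the number given to (7), let $\eta$ be the amount given to the output, and put $E=|\eta|+|\tau|$.

We have $\bar U=\lambda+\tau$, $\bar V=\tau-\lambda$ and $\bar\Phi=C\lambda$. The weight of $\Phi$ is divided among the $\varphi_{ab}$, so $\sum|\bar\varphi_{ab}|=C|\lambda|$. Likewise $\eta$ is divided into amounts $\eta_{ab}$ passed to the $t_{ab}$, with $\sum|\eta_{ab}|=|\eta|$. Let $e_{ab}$ be the amount that copy $(a,b)$ passes to $t_{ab}$. Then

$$\bar t_{ab}=\lambda+\eta_{ab}+e_{ab},\qquad |e_{ab}|\le K(|\bar\varphi_{ab}|+|\tau|),$$

where the inequality is tameness of $\mathcal Q$. In particular,

$$\bar\varphi_{ab}=0\quad\Longrightarrow\quad|\bar t_{ab}-\lambda|\le KE. \tag{8}$$

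The clip passes $\theta_{ab}\bar t_{ab}$ to $u_a-v_b$, for some $\theta_{ab}\in[0,1]$. So, for some $\theta_a,\theta'_b\in[0,1]$,

$$
\bar u_a=(\theta_a+\delta)(\lambda+\tau)+\sum_b\theta_{ab}\bar t_{ab},\qquad
\bar v_b=(\theta'_b+\delta)(\tau-\lambda)-\sum_a\theta_{ab}\bar t_{ab}. \tag{9}
$$

We claim that $|\lambda|\le KE$.

Suppose $\lambda<-KE$. Then $\bar\Phi<0$, so by (4) the outer maximum in $\Phi$ passes all its weight to one row. In the other row $a$, every $\bar\varphi_{ab}$ is zero. By (8), $\bar t_{ab}<0$ for all $b$. Also $\lambda+\tau<0$. Since $\delta>0$, (9) gives $\bar u_a<0$, a contradiction.

Suppose $\lambda>KE$. Then each of the two row minima in $\Phi$ has nonnegative weight. By (4), a row minimum with positive weight passes all of it to a single entry. So at most two of the $\bar\varphi_{ab}$ are nonzero, and one of the three columns, say $b$, has $\bar\varphi_{1b}=\bar\varphi_{2b}=0$. By (8), $\bar t_{ab}>0$ for both $a$. Also $\tau-\lambda<0$. Now (9) gives $\bar v_b<0$, again a contradiction. This proves the claim.

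It remains to add up. Since $C\le10R$, the left sides of (6) for the six copies total at most
$$K(C|\lambda|+6|\tau|)\le16RK^2E.$$
Hence
$$\sum_{a,b}|\bar t_{ab}|\le6KE+E+16RK^2E\le23RK^2E.$$
The clips pass at most $R\sum|\bar t_{ab}|$ to $s$. So the left side of (6) for the whole module is at most $(1+16R+23R^2)K^2E\le40R^2K^2E$. $\square$

We next show that the module finds the sign change when $\mathcal Q$ behaves as intended. A *normalized state* of a module is an assignment to its inputs in which $s=1$, the internal variables are nonnegative, all equations hold, and every meter is at most $1/\delta$.

**Lemma 3.4** *Consider a normalized state of $\operatorname{Root}_R(\mathcal Q)$. Suppose there are numbers $0\le t_-<t_+\le R$ such that, for all six copies,*
$$t_{ab}\le t_-\ \Rightarrow\ \varphi_{ab}\le-1,\qquad t_{ab}\ge t_+\ \Rightarrow\ \varphi_{ab}\ge1 .$$
*Then the output $t$ equals one of the $t_{ab}$, and $t_-<t<t_+$.*

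**Proof.** Let $a^*$ maximize $u_a$, let $b^*$ maximize $v_b$, and put $D=u_{a^*}-v_{b^*}$. For all $a$ and $b$,
$$t_{ab^*}\le t_{a^*b^*}\le t_{a^*b}.$$
Therefore $t=t_{a^*b^*}=\operatorname{clip}(D,0,R)$. The bound on the meters gives $\delta u_a\le1$ and $\delta v_b\le1$, so
$$D-3\le U-V\le D+2.$$

If $t\le t_-$, then $\varphi_{ab^*}\le-1$ for both $a$, so $\Phi\le-1$. Also $D<R$, because $t<R$. The left side of (7) is then at most $R+2+6R-C<0$.

If $t\ge t_+$, then $\varphi_{a^*b}\ge1$ for all $b$, so $\Phi\ge1$. Also $D>0$, because $t>0$. The left side of (7) is then at least $C-3>0$.

Both cases contradict (7). $\square$

### 3.3 Closing the system

Lemma 3.4 needs a bound on the internal variables. We cannot impose a fixed upper bound, because Proposition 3.3 relies on their being free to increase. Instead we let the scale grow with them.

**Proposition 3.5** *Let $\mathcal M$ be built from plain modules by wiring and the root construction, and let $s$ be its only parameter. Suppose $\mathcal M$ is $K$-tame and $\delta K<1$. Form a network system by declaring $s$ free and adding to the equations of $\mathcal M$ the equation*
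$$s-\delta\cdot(\text{sum of all meters})=1. \tag{10}$$
*Then the associated HLCP is regular. Each of its solutions has $s\ge1$ and, after division by $s$, gives a normalized state of $\mathcal M$.*

**Proof.** Take a stationary back-propagation. Let $\mu$ be the number given to (10), and $\lambda$ the vector of numbers given to the other equations. Every meter receives $\tau=-\delta\mu$ from (10), and the outputs of $\mathcal M$ receive nothing from outside.

Since $s$ has weight zero, the amount that $\mathcal M$ passes to $s$ is $-\mu$. Tameness gives
$$\|\lambda\|_1+|\mu|\le K\delta|\mu|.$$
Hence $\mu=0$ and $\lambda=0$, and the HLCP is regular by Lemma 2.2.

At a solution all meters are nonnegative. So (10) gives $s\ge1$ and bounds each meter by $s/\delta$. The equations of $\mathcal M$ are positively homogeneous, so they still hold after division by $s$. $\square$

There is no circularity in requiring $\delta K<1$. In the construction below, $\delta$ occurs only in the meters and in (10). Lemma 3.2 and Proposition 3.3 then give a constant $K$ that is valid for every $\delta\in(0,1]$, and we choose $\delta=1/(2K)$ afterwards.

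## 4 Following a long path with a small HLCP

### 4.1 The line problem

An instance of the *line problem* consists of a length $T=2^h$, Boolean circuits $\mathrm{Val}$ and $\mathrm{Next}$, and a starting label. Both circuits take a *position* $i\in\{0,\dots,T\}$ and a *label* $w\in\{0,1\}^\ell$. The first returns a bit and the second a label. The pair $(i,w)$ is *valid* if $\mathrm{Val}(i,w)=1$, and the starting label is required to be valid at position $0$. A solution is any one of the following:

- **(a)** a valid pair $(T,w)$;
- **(b)** a valid pair $(i,w)$, with $i<T$, such that $(i+1,\mathrm{Next}(i,w))$ is not valid;
- **(c)** two valid pairs $(i,w)$ and $(i,w')$ with $w\ne w'$.

Iterating $\mathrm{Next}$ finds a solution within $T$ steps. This is a total version of the Sink of Verifiable Line problem of [2]; see also [3, 9]. We write $\sigma$ for the size of an instance and assume $\sigma\ge h+\ell$.

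In Unique End of Potential Line [9] we are given circuits $S,P:\{0,1\}^\ell\to\{0,1\}^\ell$ and a potential $\psi:\{0,1\}^\ell\to\{0,\dots,2^h-1\}$, with $P(0)=0\ne S(0)$ and $\psi(0)=0$. Its solutions include:

- **(U1)** $w$ with $P(S(w))\ne w$;
- **(U2)** $w$ with $S(w)\ne w$, $P(S(w))=w$ and $\psi(S(w))\le\psi(w)$;
- **(U3)** distinct $w,w'$, neither fixed by $S$, with $\psi(w)=\psi(w')$ or $\psi(w)<\psi(w')<\psi(S(w))$.

The following reduction is standard. We record it because we need the value of $h$ to be preserved.

**Lemma 4.1** *Unique End of Potential Line with $h$-bit potentials reduces in polynomial time to the line problem with $T=2^h$.*

**Proof.** Call $(i,w)$ valid if $\psi(w)\le i<\psi(S(w))$. Let $\mathrm{Next}(i,w)$ be $w$ if $i+1<\psi(S(w))$, and $S(w)$ otherwise. The starting label is $0$. If $(0,0)$ is not valid, then $0$ already satisfies (U1) or (U2).

There is no solution of type (a), and one of type (c) gives (U3). In a solution of type (b), the label $w'=S(w)$ differs from $w$ and satisfies $\psi(S(w'))\le\psi(w')=i+1$. If $S(w')\ne w'$, then $w'$ satisfies (U1) or (U2). If $S(w')=w'$, then $w$ and $w'$ have the same successor, so one of them satisfies (U1). $\square$

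### 4.2 Jump modules

Fix an instance of the line problem and an integer $1\le d\le h$. Put $r=2^{\lceil h/d\rceil}$, so that $r^d\ge T$. Extend the line to length $r^d$ by setting $\mathrm{Val}(i,w)=\mathrm{Val}(T,w)$ and $\mathrm{Next}(i,w)=w$ for $i\ge T$. Any solution of the extended instance gives one of the original. So we assume from now on that $T=r^d$.

We describe modules by their values at $s=1$, writing $c$ for the node $cs$. A Boolean circuit becomes a plain module when AND, OR and NOT are replaced by $\min$, $\max$ and $f\mapsto1-f$. This module is exact on bit vectors.

Let $B=r\ell$. Identify an integer $W\in\{0,\dots,2^B-1\}$ with a list of labels $(w_1,\dots,w_r)$, where $w_1$ is the most significant block of bits. Call a real number $\zeta$ *readable* if
$$\zeta=8W+\rho\qquad\text{with } W\in\{0,\dots,2^B-1\},\quad 1\le\rho\le8 .$$

A plain module recovers $W$ and $\rho$ from a readable $\zeta$. For $l=B-1,\dots,0$ it computes
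$$\beta_l=\operatorname{clip}(\zeta-8\cdot2^l,0,1),\qquad \zeta\leftarrow\zeta-8\cdot2^l\beta_l .$$
If bit $l$ of $W$ is $1$, the argument of the clip is at least $1$. Otherwise it is at most $0$. So the $\beta_l$ are the bits of $W$, and the final value of $\zeta$ is $\rho$. Unreadable arguments will be handled by sampling several nearby points, as in [4].

We define modules $\mathcal J_0,\dots,\mathcal J_d$. Their parameters are $s$ and the bits of a pair $(i,w)$, and they have $\ell$ outputs. The intention is that $\mathcal J_j$ returns the label at position $i+r^j$.

Let $\mathcal J_0$ be the plain module for $\mathrm{Next}$. For $j\ge1$ put $\Delta=r^{j-1}$. We first define a module that compares a proposed list of $r$ checkpoints with the correct list, using only one copy of $\mathcal J_{j-1}$.

**Probe Module**, with parameters $(s,i,w,\zeta)$

1. **Read.** Extract $W=(w_1,\dots,w_r)$ and $\rho$ from $\zeta$. Put $w_0=w$.
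2. **Check.** By a Boolean circuit, find the least $e\in\{1,\dots,r\}$ such that $(i+e\Delta,w_e)$ is not valid. If there is none, call $W$ *complete* and put $e=1$.
3. **Jump.** Apply a copy of $\mathcal J_{j-1}$ to $(i+(e-1)\Delta,\,w_{e-1})$. Call its output $w'$.
4. **Compare.** By a Boolean circuit, compute bits $g_+$ and $g_-$. Both are $0$ if $W$ is complete. Otherwise they indicate whether $w_e>w'$ and whether $w_e<w'$, respectively.
5. **Output.** Return $\operatorname{clip}(\rho-4+8g_+-8g_-,\,-1,\,1)$.

The Boolean circuits may treat positions beyond $T$ arbitrarily. If $\zeta$ is not readable, intermediate nodes need not be bits, but the output still lies in $[-1,1]$.

Let $\mathcal Q_j$, with parameters $(s,i,w,t)$, return the sum of three probes with arguments $\zeta=t+1$, $t+2$ and $t+3$. Put $R=8\cdot2^B-4$. The module $\mathcal J_j$ takes the output $t$ of $\operatorname{Root}_R(\mathcal Q_j)$, reads a list from $t+1$, and returns its last label. Thus $\mathcal J_j$ contains $18$ copies of $\mathcal J_{j-1}$.

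Finally, let $\mathcal M$ be $\mathcal J_d$ applied to position $0$ and the starting label. Its only parameter is $s$.

**Lemma 4.2** *From a rational normalized state of $\mathcal M$, a solution of the line problem can be found in time polynomial in the encoding lengths of $\mathcal M$ and of the state.*

**Proof.** Call a copy of $\mathcal J_j$ inside $\mathcal M$ *proper* if, in the given state, its parameters are the bits of a valid pair $(i,w)$ with $i+r^j\le T$. For each proper copy, list the following pairs:

- the pair $(i+r^j,w')$, if its output $w'$ is a bit vector;
- if $j\ge1$, the pairs $(i+l\Delta,w_l)$, $1\le l\le r$, read by each of its $18$ probes that has a readable argument.

Let $\mathcal W$ be the set of valid pairs that have been listed. If a proper copy of $\mathcal J_0$ returns an invalid pair, we have a solution of type (b). If $\mathcal W$ contains two labels at one position, we have a solution of type (c).

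Suppose neither happens. We show by induction on $j$ that every proper copy of $\mathcal J_j$ returns a label valid at position $i+r^j$. For $j=d$ this gives a solution of type (a). The case $j=0$ holds by supposition.

Take a proper copy of $\mathcal J_j$ with $j\ge1$. For $l=1,\dots,r$, let $w_l^*$ be the label that $\mathcal W$ contains at position $i+l\Delta$, or the zero label if there is none. Put $W^*=(w_1^*,\dots,w_r^*)$. Consider one of the probes of this copy that has a readable argument $\zeta=8W+\rho$.

If $W$ is complete, all its pairs lie in $\mathcal W$. So $W=W^*$, and the probe returns $\operatorname{clip}(\rho-4,-1,1)$.

If $W$ is not complete, then $w_l=w_l^*$ for $1\le l<e$. The copy of $\mathcal J_{j-1}$ in Step 3 is proper. By induction $(i+e\Delta,w')$ is valid, so $w'=w_e^*$. Since $(i+e\Delta,w_e)$ is not valid, $w_e\ne w_e^*$. Thus $e$ is the first block in which $W$ and $W^*$ differ. The probe returns $1$ if $W>W^*$ and $-1$ if $W<W^*$.

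We have shown that, for a probe with a readable argument,

$$
\text{the output is }\operatorname{clip}(\zeta-8W^*-4,-1,1),\quad\text{and } W \text{ is complete if } W=W^*. \tag{11}
$$

Now consider copy $(a,b)$ of $\mathcal Q_j$. Its three arguments $t_{ab}+1$, $t_{ab}+2$ and $t_{ab}+3$ lie in $[1,8\cdot2^B-1]$. The unreadable numbers in this range form the intervals $(8W,8W+1)$, so at most one argument is unreadable.

If $t_{ab}\le8W^*$, then by (11) at least two probes return $-1$, and so $\varphi_{ab}\le-1$. If $t_{ab}\ge8W^*+4$, at least two return $1$, and so $\varphi_{ab}\ge1$.

Lemma 3.4 applies with $t_-=8W^*$ and $t_+=8W^*+4\le R$. The output $t$ of the root module therefore equals some $t_{ab}$ and lies in $(8W^*,8W^*+4)$. Hence $t+1$ is readable and encodes $W^*$. It is also the argument of the first probe in copy $(a,b)$, so $W^*$ is complete by (11). Thus $\mathcal J_j$ returns $w_r^*$, which is valid at position $i+r\Delta=i+r^j$. $\square$

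### 4.3 The reduction

We can now prove the main result.

**Theorem 4.3** *Let an instance of size $\sigma$ be given, either of the line problem with $T=2^h$ or of Unique End of Potential Line with $h$-bit potentials. Let $1\le d\le h$. In time $2^{O(d+h/d)}\sigma^{O(1)}$ one can construct a rational HLCP with the following properties.*

1. *It is globally metrically regular.*
2. *Its surplus is $4(18^d-1)/17$.*
3. *Any rational solution of it yields a solution of the given instance, in time polynomial in the encoding lengths of the HLCP and of the solution.*

*The implied constants are absolute, and no promise is required of the given instance.*

**Proof.** By Lemma 4.1 it suffices to treat the line problem. Build $\mathcal M$ as in §4.2. Positions have $O(h)$ bits, so each plain module used has encoding length $(r\sigma)^{O(1)}$. There are $2^{O(d)}$ such modules, and there are
$$G=1+18+\dots+18^{d-1}=(18^d-1)/17$$
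root modules.

Lemma 3.2 and Proposition 3.3 give integers $K_j$, independent of $\delta$, such that $\mathcal J_j$ is $K_j$-tame. Wiring three probes together cubes the constant and the root construction squares it, up to factors $2^{(r\sigma)^{O(1)}}$. Thus
$$\log K_0\le(r\sigma)^{O(1)},\qquad \log K_j\le6\log K_{j-1}+(r\sigma)^{O(1)}.$$
We can therefore compute a tameness constant $K$ for $\mathcal M$ that has $2^{O(d)}(r\sigma)^{O(1)}$ bits.

Put $\delta=1/(2K)$ and form the HLCP of Proposition 3.5. It is regular. Since $r\le2^{h/d+1}$, the construction takes the stated time.

The network system has $5G+1$ inputs and $G+1$ equations, so the surplus is $4G$ by Lemma 2.2. Part 3 follows from Proposition 3.5 and Lemma 4.2. $\square$

Taking $d=\lceil\sqrt h\,\rceil$ gives the following.

**Corollary 4.4** *If regular HLCPs can be solved in polynomial time, then every instance of Unique End of Potential Line of size $\sigma$, with $h$-bit potentials, can be solved in time $2^{O(\sqrt h)}\sigma^{O(1)}$.*

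## 5 Conditional lower bounds

In this section, algorithms may be randomized and must succeed with probability at least $2/3$. An algorithm for regular HLCPs must return an exact rational solution of each regular instance, and may behave arbitrarily on other inputs.

### 5.1 Consequences of an exponential hypothesis

We use the following hypothesis. It says that the end of a verifiable line cannot in general be reached in less than a fixed power of its length.

**(H)** *There are constants $\varepsilon,c_0>0$ such that no algorithm solves, in time $O(2^{\varepsilon h})$, all instances of the line problem with $T=2^h$ and size at most $h^{c_0}$.*

By Lemma 4.1, the corresponding hypothesis for Unique End of Potential Line implies (H).

**Theorem 5.1** *Assume (H).*

1. *No algorithm solves all regular HLCPs in time $\Lambda^{o(\log\Lambda)}$.*
2. *There is $c>0$ such that, for every sufficiently large fixed $k$, no algorithm solves all regular HLCPs of surplus at most $k$ in time $O(\Lambda^{c\log k})$.*

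**Proof.** Apply Theorem 4.3 to the instances in (H).

1. With $d=\lceil\sqrt h\,\rceil$ we have $\Lambda=2^{O(\sqrt h)}$. Constructing, solving and decoding would take time $2^{o(h)}$.

2. Take $d=\lfloor\log_{18}k\rfloor$, so that the surplus is at most $k$. For this fixed $d$ and all large $h$, the construction takes time at most $2^{c_1h/d}$, with $c_1$ independent of $k$. Constructing, solving and decoding would then take time $O(2^{c_2(1+c\log k)h/d})$, with $c_2$ independent of $k$ and $c$. The exponent is less than $\varepsilon h$ when $c$ is small enough and $k$ is large enough. $\square$

### 5.2 A sufficient condition for the hypothesis

The *randomized exponential time hypothesis* (cf. [11]) says that, for some $\varepsilon_0>0$, no algorithm decides satisfiability of 3-CNF formulas in $h$ variables in time $O(2^{\varepsilon_0h})$.

We also use three standard cryptographic primitives; see [2, 18]. They run in polynomial time and have a security parameter $\kappa$. Fix $\alpha\in(0,1)$. Call two distributions *close* if, for all large $\kappa$, no circuit of size $2^{\kappa^\alpha}$ distinguishes them with advantage greater than $2^{-\kappa^\alpha}$.

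- **(C1)** An *indistinguishability obfuscator* $\mathcal O$ maps a circuit to a random circuit computing the same function. If $D$ and $D'$ have the same polynomial size and compute the same function, then $\mathcal O(D)$ and $\mathcal O(D')$ are close.
- **(C2)** An *injective pseudorandom generator* is an injective map $\Gamma:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ whose value at a uniform argument is close to uniform.
- **(C3)** A *puncturable pseudorandom function* is a randomly keyed map $F:\{0,1\}^\kappa\to\{0,1\}^\kappa$. For each $i$ there is a punctured key that evaluates $F$ everywhere except at $i$. The pair consisting of this key and $F(i)$ is close to the pair consisting of this key and a uniform string.

Subexponentially secure one-way permutations give (C2) and (C3) by the standard constructions. The next proof is the argument of Bitansky, Paneth and Rosen [2], with the line cut at a satisfying assignment of a formula. We include it because we need hardness measured against the length of the line.

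**Proposition 5.2** *If the randomized exponential time hypothesis holds, and (C1)–(C3) exist for some $\alpha$, then (H) holds.*

**Proof.** Let $\chi$ be a 3-CNF formula in $h$ variables. Identify assignments with the integers $0,\dots,T-1$, where $T=2^h$. We may assume that $0$ does not satisfy $\chi$. Put $\kappa=\lceil h^{2/\alpha}\rceil$ and draw $F$.

Define a circuit $D(i,w)$, for $0\le i\le T$, as follows. It rejects if $w\ne F(i)$, or if $i<T$ and $i$ satisfies $\chi$. Otherwise it returns $F(i+1)$ if $i<T$, and the zero label if $i=T$. Pad $D$ and all circuits below to a common size $h^{O(1)}$.

Form a line instance from $\mathcal O(D)$. A pair is valid if it is not rejected, and $\mathrm{Next}$ is the value returned, or zero after a rejection. The starting label is $F(0)$. This instance has size at most $h^{c_0}$ for a constant $c_0$.

Suppose an algorithm solves all instances of that size in time $O(2^{\varepsilon h})$, where $\varepsilon=\varepsilon_0/2$. Run it, and declare $\chi$ unsatisfiable exactly when it returns a correct solution of type (a). If $\chi$ is unsatisfiable, there are no solutions of the other types, so the answer is right with probability at least $2/3$.

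Suppose instead that some $i_0\ge1$ satisfies $\chi$. For $i_0\le j\le T$, let $D_j$ act like $D$ but reject at all positions in $[i_0,j]$. Then $D_{i_0}$ computes the same function as $D$. For $j<T$, we pass from $(\mathcal O(D_j),F(0))$ to $(\mathcal O(D_{j+1}),F(0))$ in four steps.

1. Since $D_j$ rejects at position $j$, it needs $F(j+1)$ only for the test at position $j+1$. Use the key punctured at $j+1$, and replace that test by $\Gamma(w)=Z$, where $Z=\Gamma(F(j+1))$. The function computed is unchanged because $\Gamma$ is injective, so (C1) applies.
2. By (C3), replace $F(j+1)$ in the definition of $Z$ by a uniform string. The punctured key still provides $F(0)$.
3. By (C2), replace $Z$ by a uniform string.
4. Except with probability $2^{-\kappa}$, the string $Z$ is now outside the range of $\Gamma$. The circuit then computes the same function as $D_{j+1}$, so (C1) applies again.

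Running the algorithm and checking its answer is a test of size $2^{O(h)}$, which is far below $2^{\kappa^\alpha}\ge2^{h^2}$. Replacing $D$ by $D_T$ therefore changes the probability of obtaining a solution of type (a) by at most $(5T+1)2^{-h^2}$. For $D_T$ that probability is zero, since no pair at position $T$ is valid. So the answer is right with probability $1-o(1)$.

We have decided satisfiability in time $O(2^{\varepsilon_0h})$, a contradiction. $\square$

### 5.3 A summary

The reduction in Theorem 4.3 is unconditional. Under (H), and in particular under the assumptions of Proposition 5.2, global metric regularity does not make the HLCP solvable in polynomial time. No choice of directions, starting points or pivoting rules in the homotopy framework of [17] can change this, and neither can any other method.

**Remarks**

1. Allowing the running time to depend polynomially on $\log(2+\gamma)$ does not help. Up to a factor $\sqrt m$, the constant $c$ in Lemma 2.1 is the least optimal value of finitely many linear programs of size $\Lambda^{O(1)}$. There is one for each convex piece of $\Omega$ and each facet of the unit cube. Since $c>0$, our instances satisfy (2) with $\gamma\le2^{\Lambda^{O(1)}}$.

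2. The reduction takes subexponential time in $h$, not polynomial time. It does not show that regular HLCPs are UEOPL-hard under polynomial reductions, and we do not know whether the bound $\Lambda^{\Omega(\log\Lambda)}$ is tight.

3. Under (H), Theorem 5.1(2) rules out a polynomial algorithm even when the surplus is limited by a function of $\Lambda$ that tends to infinity arbitrarily slowly. It says nothing about surplus zero. Proposition 3.3 depends on having a spare row and a spare column in every root module, and the complexity of the P-LCP remains open.
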